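# Decoding at Rate R Synchronizes a Fraction R/C of the Block on Memoryless Insertion/Deletion/Substitution Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a receiver can decode without learning where the transmitted letters lie in the received sequence. The channel replaces each input letter independently by a random word. We assume finite alphabets, word lengths with exponential tails, and capacity $C>0$; the error probabilities need not be small. We prove that, for any code of rate $R$, correct decoding lets the receiver locate at least a fraction $R/C-\tau$ of the input positions to within a constant, outside an event of asymptotic probability at most $\tau$. Here $\tau>0$ is arbitrary, and the constant depends only on $\tau$ and the channel. Under every capacity-achieving stationary input, the timing error given the input has exponential tails, uniformly in the block length $n$. Capacity is achieved by codes whose largest timing error is $O(\log n)$ with high probability. If each letter is deleted with a fixed probability in $(0,1)$, then the fraction $R/C$, the exponential decay and the order $\log n$ are all best possible. As an application, we find the leading terms of the capacity when insertions, deletions and substitutions are all rare.

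## I. Introduction

A channel with deletions and insertions hides two things: the message, and the place at which each transmitted letter arrives. Practical receivers estimate the timing in order to recover the message, but the definition of capacity asks only for the message. This paper determines how much of the timing a receiver must learn once it has decoded.

Dobrushin [1] proved the coding theorem for memoryless synchronization errors. The capacity remains unknown even for the binary deletion channel; see the survey [2] and the recent numerical bounds in [3]. Gallager [4] gave a lower bound for insertions, deletions and substitutions. Fertonani and Duman [5] obtained upper bounds by revealing timing information to the receiver. Expansions for small error probabilities are known for deletions [6] and for insertions [7].

Timing recovery has mostly been studied for special inputs. Watermark codes [8] and synchronization strings [9] spend part of the rate on it. For uniformly random strings, alignment results are known at small error rates [10] and at arbitrary deletion probabilities [11], with proofs that use the independence of the input letters. In the other direction, Huang, Niesen and Gupta [12] showed that loose synchronization suffices to reach the capacity per unit energy of a Gaussian channel with deletions and duplications. Their scheme has vanishing rate per channel use.

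The closest work is that of Kalai, Mitzenmacher and Sudan [13] on deletions, and its extension to substitutions by Kazemi and Duman [14]. They turn a decoder into a guesser for the error pattern. The key step counts the bad inputs, on which two distant patterns give the same output. This count is useful only when errors are rare and the rate is close to one.

In this paper we remove both restrictions. Consider a memoryless synchronization error channel with finite alphabets, exponential tails for the output length per letter, and capacity $C>0$. Let $S_i$ be the number of output letters produced by the first $i$ input letters. Let $\tilde S_i$ be a sample from its posterior law given the input $X$ and the output $Z$. For every $\theta\in(0,1]$, Theorem 1 gives constants $A,c>0$ such that every input distribution of length $n$ satisfies

$$\frac1n\sum_{i=1}^n\Pr\big[|S_i-\tilde S_i|>r\big]\le(1+\theta)\Big(1-\frac{I(X;Z)}{nC}\Big)+A2^{-cr}+O\Big(\frac{\log n}{n}\Big).$$

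Under the same assumptions we also prove the following.

- Every capacity-achieving stationary input has timing errors with exponential tails. Every stationary ergodic input of positive information rate has timing errors that are bounded in probability (Theorem 2).
- For any code of rate $R$, correct decoding locates nearly a fraction $R/C$ of the positions, or more, to within a constant, except with small probability (Theorem 3).
- Capacity is achieved by codes whose largest timing error is $O(\log n)$ with high probability (Theorem 4).

Theorem 5 shows that the fraction, the exponential decay and the logarithm are optimal when each letter is deleted with a fixed probability in $(0,1)$. To our knowledge, no such guarantees were known for general codes or optimal inputs outside the regime of rare errors. Theorem 6 then recovers the capacity formula of [14] and extends it to insertions, as proposed there.

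The main step replaces counting by iteration. Suppose that on some window the output often has a second explanation that lags behind the true one. The second explanation has the same law as the first, so it too has an explanation that lags behind it, and so on. Along this chain, the output already received contains many outputs of letters that have not yet been sent. Those letters have little left to convey, so the window carries almost no information. We make the iteration rigorous with Marton's transportation inequality [15]. The guesser and the separation of bad inputs follow [13], [14], and cutting the output with side information follows [5].

Logarithms are to base 2, and $h$ is the binary entropy function. We write $|\cdot|$ for length or cardinality, and $(a,b]$ for the interval $\{a+1,\dots,b\}$. A nonnegative integer variable of mean at most $u$ has entropy at most
$$g(u):=(1+u)\log(1+u)-u\log u\le\log\big(e(1+u)\big).$$
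The function $g$ is increasing and concave, with $g(0)=0$.

## II. System Model

The input and output alphabets have at most $q$ letters, where $q\ge2$. Given an input $x$ of length $n$, the channel independently replaces each $x_i$ by a possibly empty word $V_i$ with law $W(\cdot|x_i)$. We call $V=(V_1,\dots,V_n)$ the *pattern* and denote its law by $W_x$. The receiver sees only the concatenation $Z=V_1\cdots V_n$. For an interval $J$, we write $Z_J$ for the concatenation of the words indexed by $J$.

We assume throughout that, for some $\Lambda\ge1$ and every input letter,
$$\mathbb E\,2^{|V_i|/\Lambda}\le2. \tag{1}$$
This holds whenever the lengths have exponential tails, and it implies $\mathbb E|V_i|\le\Lambda$. It covers the deletion/substitution channel of [14] and the insertion models of [4], [8].

If the intervals $J_1,J_2,\dots$ partition the input, their outputs are conditionally independent and determine $Z$. Hence
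$$I(X;Z)\le\sum_k I(X_{J_k};Z_{J_k}). \tag{2}$$
Let $C_n$ be the maximum of $I(X;Z)$ at length $n$, and let $C=\lim C_n/n$ be the capacity. Then
$$nC\le C_n\le nC+g(\Lambda n). \tag{3}$$
The first inequality is subadditivity. For the second, send $k$ independent optimal blocks. Their output lengths have total entropy at most $kg(\Lambda n)$, so $C_{kn}\ge kC_n-kg(\Lambda n)$.

For a two-sided stationary input law $\mu$, the information rate $I(\mu)$ is both the limit and the infimum of $I(X_{(0,n]};Z_{(0,n]})/n$. It is therefore upper semicontinuous and attains its maximum. That maximum is $C$, because independent optimal blocks with a uniformly random shift have rate at least $(C_n-g(\Lambda n))/n$. We call the maximizers *capacity-achieving*.

Given $x$ and $Z$, the *guesser* draws a pattern $\tilde V$ from the conditional law of $V$, using fresh randomness. This rule does not depend on the input distribution. Given $X=x$, the patterns $V$ and $\tilde V$ are exchangeable, both have law $W_x$, and both concatenate to $Z$. Put
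$$S_i=\sum_{k\le i}|V_k|,\qquad \tilde S_i=\sum_{k\le i}|\tilde V_k|,\qquad D_i=S_i-\tilde S_i .$$
Note that $D_0=D_n=0$.

An interval $(a,b]$ with $b-a\ge2$ is a *positive slip* if $D_a\le0$, $D_b\le0$, and $D_i>0$ for $a<i<b$. A *negative slip* is defined with the signs reversed. If $D_i\ne0$, exactly one slip satisfies $a<i<b$, and we denote its length by $L_i$. Otherwise $L_i=0$.

For an integer $r\ge0$, position $i$ is *$r$-lost* if $|D_i|>r$ or $L_i>r$. Thus we control both the size and the duration of a timing error.

## III. Fixing a Window

We first show that a window on which a slip is likely carries little information. We need two tools. The first converts a conditioned pattern into an unconditioned one by changing few letters.

**Lemma 1.** Let $u$ be an input of length $t$, and let $w\ge1$ be an integer. Let $\hat V$ be a random pattern whose probabilities are at most $2^{\varepsilon t}$ times those under $W_u$. Then $\hat V$ can be coupled with $U\sim W_u$ as follows. Call an index $i$ *dirty* if $U_i\ne\hat V_i$ or $|U_i|>w$. The dirty words of $U$ and $\hat V$ together contain at most $\psi t$ letters on average, where
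$$\psi=\psi(\varepsilon,w)=2w\sqrt\varepsilon+4\Lambda\big(\varepsilon+3\cdot2^{-w/(2\Lambda)}\big).$$

*Proof:* Marton's inequality [15] says that any law $Q$ can be coupled with a product law $P$ on $t$ coordinates so that at most $\sqrt{tD(Q\|P)}$ coordinates differ on average. Here this bound is at most $t\sqrt\varepsilon$. The dirty words of length at most $w$ therefore contribute at most $2wt\sqrt\varepsilon$ letters.

Let $\Omega(v)$ count the letters of a pattern $v$ that lie in words longer than $w$. By Jensen's inequality and (1),
$$\frac{\mathbb E\,\Omega(\hat V)}{2\Lambda}\le\log\Big(2^{\varepsilon t}\,\mathbb E\,2^{\Omega(U)/(2\Lambda)}\Big)\le\varepsilon t+t\log\big(1+2^{1-w/(2\Lambda)}\big).$$
The right side is at most $t(\varepsilon+3\cdot2^{-w/(2\Lambda)})$. The same bound holds for $U$, and the lemma follows. ∎

For the second tool, suppose that some letters of two strings are marked, and that removing them leaves equal strings. The *record* of this marking consists of the two lengths and the positions and values of the marked letters. Each string is determined by the other and the record.

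**Lemma 2.** Suppose that the strings have expected total length at most $3\Lambda t$, and that at most $\gamma t$ letters are marked on average, where $0<\gamma\le1/2$. Then the entropy of the record is at most
$$2g(3\Lambda t)+t\gamma\big(6\Lambda+\log(q/\gamma)\big).$$

*Proof:* The lengths cost at most $2g(3\Lambda t)$. Given them, bound the entropy by the cross-entropy with a product law. At each position, this law assigns probability $1-\gamma$ to being unmarked and $\gamma/q$ to each marked value. Finally, use $-\log(1-\gamma)\le2\gamma$. ∎

**Definition.** A word $u$ of length $t$ is *$\varepsilon$-bad* if there are an input $x$, of any length, and an interval $J$ such that $x_J=u$ and
$$\Pr[J\text{ is a positive slip}\mid X=x]\ge2^{-\varepsilon t}.$$

**Lemma 3.** For every $\eta>0$ there are $\varepsilon>0$ and $t_0$, depending only on $\eta,q,\Lambda$, with the following property. If $t\ge t_0$ and $X$ is supported on $\varepsilon$-bad words of length $t$, then $I(X;Z)\le\eta t$.

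*Proof:* Put $M=\lceil4\log q/\eta\rceil$. Choose an integer $\ell$ and a number $\gamma\in(0,1/2]$ such that
$$2Mg(\Lambda\ell)/\ell\le\eta/4,\qquad M\gamma\big(6\Lambda+\log(q/\gamma)\big)\le\eta/4 .$$
Choose $w$ large, and then $\varepsilon$ small, so that $2\ell w\psi(\varepsilon,w)\le\gamma/2$. Finally, choose $t_0\ge\max(\ell,3)$ so that all $t\ge t_0$ satisfy
$$8\ell w^2\le\gamma t/2,\qquad 2Mg(3\Lambda t)\le\eta t/4 .$$

*Step 1: one link.* Fix a bad word $u$, with $x$ and $J=(a,b]$ as in the definition. Condition on $J$ being a positive slip, and let $\hat V,\hat V'$ be the restrictions of $V,\tilde V$ to $J$. Each had law $W_u$ before the conditioning, so Lemma 1 applies to both. Couple them with patterns $U$ and $U'$, respectively, each of law $W_u$.

In both couplings, also declare the first and last indices dirty. The dirty words of the four patterns then contain at most $2\psi t+8w$ letters on average.

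The $j$th letter of the full output has an address $(i,\rho)$ in $V$, meaning that it is letter $\rho$ of word $i$. It also has an address $(i',\rho')$ in $\tilde V$. Suppose that $i,i'\in J$ and that neither is dirty in its own coupling. We then match letter $(i,\rho)$ of $U$ to letter $(i',\rho')$ of $U'$. This matching preserves order and values.

For a matched pair, $a<i-1<b$, so
$$\tilde S_{i-1}<S_{i-1}<j .$$
Hence $i'\ge i$, and if $i'=i$ then $\rho'>\rho$. Since $1\le\rho,\rho'\le w$, we get
$$wi'+\rho'\ge wi+\rho+1. \tag{4}$$

Next we count unmatched letters. If $a+1<i<b$, then $\tilde S_a<j\le S_b\le\tilde S_b$, so $i'\in J$. If $a+1<i'<b$, then $S_a\le\tilde S_a<j\le\tilde S_{b-1}<S_b$, so $i\in J$. An unmatched letter of $U$ or $U'$ therefore lies in a dirty word, or has its partner in a dirty word of $\hat V'$ or $\hat V$. On average there are at most $2\psi t+8w$ such letters.

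Renumber $J$ as $(0,t]$. We call the joint law of $U$, $U'$ and the matching the *link* of $u$.

*Step 2: a chain of links.* Given $X=u$, draw $U^0\sim W_u$. Given $U^j$, draw $U^{j+1}$ and a matching from the link, conditioned on its first pattern being $U^j$. Both marginals of the link are $W_u$. Thus every $U^j$ has law $W_u$, and every consecutive pair has the law of the link.

Compose $\ell w$ consecutive matchings. The number of unmatched letters is subadditive under composition, so its mean is at most
$$\ell w(2\psi t+8w)\le\gamma t .$$
By (4), the composition raises $wi+\rho$ by at least $\ell w$. It therefore raises the word index $i$ by at least $\ell$.

Split $(0,t]$ into blocks of length $\ell$, the last possibly shorter. Let $X_{[m]}$ be the input on block $m$. For $0\le k<M$, let $Y^k_m$ be the output of block $m$ under the pattern $U^{k\ell w}$, and put $Y^k=(Y^k_m)_m$. Every matched letter of $Y^{k+1}_m$ is a copy of a letter in the earlier blocks $Y^k_{<m}$.

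Let $\Sigma$ contain all the lengths $|Y^k_m|$ and the records of the $M-1$ composed matchings, with the unmatched letters marked. By Lemma 2 and the choice of parameters,
$$H(\Sigma)\le3\eta t/4 .$$
The blocks $Y^{k+1}_{\le m}$ are determined by $(Y^k_{<m},\Sigma)$, since each of their letters is recorded or is copied from a known position of $Y^k_{<m}$. By induction,
$$Y^{>k}_m:=(Y^{k+1}_m,\dots,Y^{M-1}_m)\ \text{ is a function of }(Y^k_{<m},\Sigma). \tag{5}$$

*Step 3: the information bound.* By (5),
$$H(Y^k)\le H(\Sigma)+\sum_mH(Y^k_m\mid Y^k_{<m},\Sigma)\le H(\Sigma)+\sum_mH(Y^k_m\mid Y^{>k}_m).$$
Given $X$, the blocks of $Y^k$ are independent channel outputs, so
$$H(Y^k\mid X)=\sum_mH(Y^k_m\mid X_{[m]})\ge\sum_mH(Y^k_m\mid X_{[m]},Y^{>k}_m).$$
The concatenation of $Y^k$ has the law of $Z$ given $X$. Subtracting the two displays therefore gives
$$I(X;Z)\le I(X;Y^k)\le H(\Sigma)+\sum_mI(X_{[m]};Y^k_m\mid Y^{>k}_m).$$
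Average over $k$. For each $m$, the chain rule shows that the $M$ conditional informations sum to at most $H(X_{[m]})$. Hence
$$I(X;Z)\le H(\Sigma)+\frac{t\log q}{M}\le\eta t. \qquad ∎$$

## IV. Synchronization for Arbitrary Inputs

Fix $\eta>0$, and take $\varepsilon$ and $t_0$ from Lemma 3. Choose $s_0\ge\max(t_0,4)$ such that $g(\Lambda t)\le\eta t$ for all $t\ge s_0$. Let $G_s(x)$ be the union of the intervals $J$ for which $|J|>s$ and $x_J$ is $\varepsilon$-bad.

The next two lemmas show that positions inside $G_s(x)$ carry little information, and that positions outside it are rarely lost.

**Lemma 4.** Let $s\ge s_0$, let $X$ be any input of length $n$, and put $\beta=\mathbb E|G_s(X)|/n$. Then
$$\beta(C-5\eta)\le C-\frac{I(X;Z)-g(\Lambda n)}n+6e\Lambda\,2^{-\eta s/6}.$$

*Proof:* By (3), we may assume $\beta>0$. For each $x$, choose a minimal cover $\sigma=(J_1,\dots,J_K)$ of $G_s(x)$ by bad intervals longer than $s$, listed from left to right. By minimality, both endpoints increase strictly along the list, and no point is covered three times. Thus
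$$\sum_k|J_k|\le2|G_s(x)|,\qquad \frac{\mathbb EK}{n}\le\nu:=\frac{2\beta}s\le\frac12 .$$
The sets of left and right endpoints determine $\sigma$, so $H(\sigma)\le2nh(\nu)$.

Condition on a value of $\sigma$. This changes the input law but not the channel. Partition the input into the pieces $P_k=J_k\setminus J_{k-1}$, with $J_0=\emptyset$, and at most $K+1$ gaps.

Each $P_k$ is a suffix of $J_k$, so $Z_{P_k}$ is determined by $Z_{J_k}$ and its own length. Lemma 3 gives
$$I(X_{P_k};Z_{P_k})\le\eta|J_k|+g(\Lambda|J_k|)\le2\eta|J_k| .$$
By (3) and concavity, the gaps contribute at most
$$(n-|G_s|)C+g(\Lambda n)+Kg(\Lambda n/K).$$
The last term, taken as zero at $K=0$, is concave and increasing in $K$. Using (2) and $I(X;Z)\le H(\sigma)+I(X;Z\mid\sigma)$, we obtain
$$\frac{I(X;Z)-g(\Lambda n)}n\le(1-\beta)C+4\eta\beta+2h(\nu)+\nu g(\Lambda/\nu).$$

The last two terms sum to at most $3\nu\log(2e\Lambda/\nu)$. Since $\log z\le z$, we have $\nu\log(a/\nu)\le\nu y+a2^{-y}$ for all $a>0$ and all $y$. Taking $y=\eta s/6$ bounds these terms by $\eta\beta+6e\Lambda2^{-\eta s/6}$. ∎

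**Lemma 5.** Suppose that $s=\lfloor r/(2\Lambda)\rfloor\ge s_0$ and $i\notin G_s(x)$. Then
$$\Pr[i\text{ is }r\text{-lost}\mid X=x]\le\sum_{t>s}2t\,2^{-\varepsilon t}+2\cdot2^{-r/(2\Lambda)}.$$

*Proof:* At most $t$ intervals of length $t$ contain $i$, and none is bad if $t>s$. Negative slips are as likely as positive ones, by exchangeability. The sum therefore bounds the probability that $L_i>s$.

If $L_i\le s$ and $D_i>r$, then the slip $(a,b]$ through $i$ satisfies
$$r<D_i\le S_i-S_a\le S_i-S_{\max(i-s,0)}.$$
By (1) and Markov's inequality, this has probability at most $2^{s-r/\Lambda}\le2^{-r/(2\Lambda)}$. The case $D_i<-r$ is symmetric. ∎

**Theorem 1.** Let the channel satisfy (1) and have capacity $C\ge C_0>0$, and let $\theta\in(0,1]$. There are $A,c>0$, depending only on $q,\Lambda,C_0,\theta$, such that for all $n$ and $r$ and every input $X$ of length $n$,
$$\frac1n\sum_{i=1}^n\Pr[i\text{ is }r\text{-lost}]\le(1+\theta)\Gamma+A2^{-cr},\qquad \Gamma:=1-\frac{I(X;Z)-g(\Lambda n)}{nC}.$$

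*Proof:* Take $\eta=\theta C_0/10$, so that $C/(C-5\eta)\le1+\theta$. By (3), $\Gamma\ge0$. With $s=\lfloor r/(2\Lambda)\rfloor$, Lemmas 4 and 5 give constants $A,c$ such that
$$\frac{\mathbb E|G_s(X)|}n\le(1+\theta)\Gamma+\frac A2\,2^{-cr}, \tag{6}$$
$$\Pr[i\text{ is }r\text{-lost}\mid X=x]\le\frac A2\,2^{-cr}\quad\text{for }i\notin G_s(x). \tag{7}$$
We enlarge $A$ so that both hold trivially when $s<s_0$. Together they prove the theorem. ∎

For stationary inputs, the bound holds at each individual position.

**Theorem 2.** Let the channel satisfy (1) and have $C>0$. Let $X$ consist of $n$ consecutive letters of a stationary law $\mu$.

(a) With the constants of Theorem 1, for all $n$, $i$ and $r$,
$$\Pr[i\text{ is }r\text{-lost}]\le(1+\theta)\big(1-I(\mu)/C\big)+A2^{-cr}.$$
In particular, the bound is $A2^{-cr}$ for every capacity-achieving $\mu$.

(b) If $\mu$ is ergodic and $I(\mu)>0$, then $\sup_{n,i}\Pr[i\text{ is }r\text{-lost}]\to0$ as $r\to\infty$.

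*Proof:* Let $\beta_s$ be the probability that position $0$ of the two-sided sequence lies in a bad interval longer than $s$. Then
$$\Pr[i\in G_s(X)]\le\beta_s\le\liminf_{n\to\infty}\frac{\mathbb E|G_s(X)|}n. \tag{8}$$
For the second inequality, consider only intervals of length at most $T$ and positions at distance more than $T$ from the ends. Then let $n\to\infty$, followed by $T\to\infty$. Part (a) follows from (6)–(8).

For (b), take instead $\eta<I(\mu)/5$. Lemma 4 and (8) give
$$\beta_\infty:=\lim_{s\to\infty}\beta_s\le\frac{C-I(\mu)}{C-5\eta}<1 .$$
Let $B_i$ be the event that $i$ lies in arbitrarily long bad intervals, so that $\Pr[B_i]=\beta_\infty$. On $B_0$, either all $B_i$ with $i\ge0$ occur, or all those with $i\le0$ occur. By the ergodic theorem, the frequency of these events in each direction is almost surely $\beta_\infty<1$. Hence $\Pr[B_0]=0$, and so $\beta_s\to0$. Lemma 5 and (8) complete the proof. ∎

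For example, part (b) applies to uniform inputs on the binary deletion channel at every deletion probability below one, since their information rate is positive [17, Corollary 1.2].

## V. Synchronization of Codes

A code consists of $N$ equally likely messages, an encoder and a deterministic decoder. Its rate is $(\log N)/n$. The receiver runs the guesser on the decoded codeword, so whenever decoding is correct it acts exactly as in Section II.

As in [13], [14], we allow the probability of correct decoding to be small. The next lemma uses Marton's approach to strong converses [15].

**Lemma 6.** Fix $\delta\in(0,1)$. If each message is decoded correctly with probability at least $\delta$, then $I(X;Z)\ge\log N-o(n)$, uniformly over such codes.

*Proof:* Given the message, let $\hat V$ be the pattern conditioned on correct decoding, and let $\hat Z$ be its output. Apply Lemma 1 with $\varepsilon=n^{-1}\log(1/\delta)$ and $w=\lceil\varepsilon^{-1/4}\rceil$, so that $\psi\to0$. This couples $\hat Z$ with an ordinary channel output $Z$.

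Mark the letters of the dirty words. The expected total length is at most $(2\Lambda+\psi)n$, so Lemma 2 shows that the record has entropy $o(n)$. The record and $Z$ determine $\hat Z$, which determines the message. Thus the message has conditional entropy $o(n)$ given $Z$. ∎

**Theorem 3.** Let the channel satisfy (1) and have $C>0$. For each $\tau\in(0,1)$ there is an $r$, depending only on $\tau$ and the channel, such that every sequence of codes with rates tending to $R\in(0,C]$ satisfies
$$\limsup_{n\to\infty}\Pr\Big[\text{decoding is correct and more than }\Big(1-\frac RC+\tau\Big)n\text{ positions are }r\text{-lost}\Big]\le\tau .$$

*Proof:* Use (6) and (7) with $\theta=\tau/4$, and choose $r$ so that $A2^{-cr}\le\tau^2/8$. Call a message *heavy* if its codeword $x$ has
$$|G_s(x)|>(1-R/C+\tau/2)n .$$

We claim that the probability that the message is heavy and correctly decoded tends to zero. Otherwise it is at least $2\delta>0$ along a subsequence. Then at least $\delta N$ heavy messages are each decoded correctly with probability at least $\delta$. For the uniform law on those messages, Lemma 6 gives $\Gamma\le1-R/C+o(1)$. By (6), the mean of $|G_s|/n$ is at most $1-R/C+3\tau/8+o(1)$, which is a contradiction.

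By (7) and Markov's inequality, the probability that more than $\tau n/2$ positions outside $G_s(X)$ are $r$-lost is at most $\tau$. ∎

To construct codes we use Feinstein's lemma [16], which we now recall. Let $\imath=\log\big(P(Z|X)/P(Z)\big)$ be the information density of an input law. For every $N$ and every $y>0$, there is a code with $N$ messages, with codewords in the support of that law, whose maximal error probability is at most $\Pr[\imath\le\log N+y]+2^{-y}$.

**Lemma 7.** Under a capacity-achieving stationary input, $\imath/n\to C$ in probability.

*Proof:* Suppose that, for some $\gamma,\delta>0$, we have $\Pr[\imath>n(C+2\gamma)]\ge2\delta$ for infinitely many $n$. Feinstein's lemma then gives codes of rate $C+\gamma-o(1)$ in which every message is decoded correctly with probability at least $\delta$. This contradicts Lemma 6 and (3).

Also, $\imath\le\log(1/P(X))$, so $\mathbb E(\imath-n\log q)^+\le2$. Together these facts give $\mathbb E(\imath-nC)^+=o(n)$. Since $\mathbb E\,\imath\ge nC$, we also have $\mathbb E(nC-\imath)^+=o(n)$. ∎

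**Theorem 4.** Let the channel satisfy (1) and have $C>0$. There are constants $A',c'>0$ and codes with rates tending to $C$ and maximal error probabilities tending to zero, such that every codeword $x$ satisfies
$$\frac1n\sum_{i=1}^n\mathbb E\big[2^{c'|D_i|}\mid X=x\big]\le A' \tag{9}$$
when the guesser is given $x$. Consequently, with probability tending to one, the receiver decodes correctly and $\max_i|D_i|\le(2/c')\log n$.

*Proof:* Let $\mu$ be capacity-achieving. By Theorem 2(a), $\mathbb E\,2^{c|D_i|/2}$ is bounded uniformly in $n$ and $i$. Take $c'=c/2$. For large enough $A'$, the set $F$ of words satisfying (9) then has probability at least $1/2$.

Conditioning on $F$ at most doubles every probability, so it lowers the information density by at most one. Lemma 7 and Feinstein's lemma give the required codes inside $F$. Finally, (9) and Markov's inequality give $\Pr[\max_i2^{c'|D_i|}>n^2]\le A'/n$. ∎

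These guarantees cannot be improved when deletions occur.

**Theorem 5.** Let the channel satisfy (1) and have $C>0$. Suppose that each letter is replaced by the empty word with the same probability $p_d\in(0,1)$. Let $\hat S_i$ be arbitrary estimates of $S_i$ based on $(X,Z)$.

(a) For each $R\in(0,C)$ there are codes with rates tending to $R$ and vanishing error probability such that, for all such estimates and every fixed $r$,
$$\frac1n\sum_i\Pr\big[|\hat S_i-S_i|\le r\big]\le\frac RC+o(1).$$

(b) Put $k=2r+1$, $\pi=(1-p_d)^kp_d^{(2q-1)k}$ and $m=\lfloor n/(2qk)\rfloor$. For every input distribution,
$$\sum_i\Pr\big[|\hat S_i-S_i|>r\big]\ge m\pi,\qquad \Pr\Big[\max_i|\hat S_i-S_i|\le r\Big]\le(1-\pi)^m .$$
Thus the tails decay at best exponentially in $r$, and the largest error is $\Omega(\log n)$ with probability tending to one.

*Proof:* (a) Send $n'=\lfloor nR/C\rfloor$ letters of a capacity-achieving input, followed by $n-n'$ copies of one fixed letter. Let $\imath'$ be the information density of the first part alone. Keeping only the true split of $Z$ in the sum that defines $P(Z|X)$ gives
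$$\imath\ge\imath'+\log P(S_{n'}\mid Z).$$
The last term has mean absolute value at most $g(\Lambda n)$. By Lemma 7 and Feinstein's lemma, there are reliable codes of rate $R-o(1)$ whose codewords all end with this padding.

Reveal the pattern on the first part and the list of nonempty words produced by the padding. The positions that produced these words still form a uniformly random subset of known size. The number of them up to a position $i>n'$ is therefore hypergeometric. For all but $o(n)$ such $i$, its variance tends to infinity in probability, so its largest point probability tends to zero. Since $S_i$ is a strictly increasing integer function of this number, $\Pr[|\hat S_i-S_i|\le r]\to0$.

(b) Take $m$ disjoint blocks of length $2qk$. In each block, select a letter that occurs at least $2k$ times, and let $i$ be the position of its $k$th occurrence. Consider two events:

- exactly its first $k$ occurrences give nonempty words in the block;
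- exactly its next $k$ occurrences give nonempty words in the block.

Each event has probability $\pi$, and the two induce the same law for the output of the block.

Reveal $X$, the output of each block and of the remainder, and the set of blocks in which one of these events occurred. In those blocks, the choices between the two events are independent and fair. The two possible values of $S_i$ differ by at least $2r+1$, so an estimate is within $r$ of at most one of them. Both bounds follow. ∎

## VI. Capacity for Small Error Probabilities

The constants in Theorem 2 are uniform over channels. This allows us to return to the regime of [13], [14] and treat all error types together.

**Theorem 6.** Let the input and output alphabets be the same set of $q$ letters. Suppose that each letter is reproduced exactly with probability $1-p$. Suppose also that (1) holds conditionally on the error event $V_i\ne x_i$. Then, as $p\to0$,
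$$C=\log q-p\log\frac1p+O\Big(p\log\log\frac1p\Big),$$
where the implied constant depends only on $q$ and $\Lambda$.

*Proof:* Let $E_i$ indicate an error at position $i$. These indicators are i.i.d. and independent of $X$.

The input is determined by $Z$, the indicators, and the pairs $(X_i,|V_i|)$ at the error positions. A uniform input therefore gives
$$C\ge\log q-h(p)-p\big(\log q+g(\Lambda)\big).$$
In particular, $C\ge1/2$ for small $p$.

For the upper bound, use a capacity-achieving input. The channel satisfies (1), so Theorem 2(a) applies with $C_0=1/2$ and $\theta=1$. Put $r=\lceil(2/c)\log(1/p)\rceil$. Let $T_i$ indicate that the guessed pattern has an error within distance $r$ of $i$. The guessed pattern has the channel law, so $\Pr[T_i=1]\le(2r+1)p$.

Let $r+1<i\le n-r$. Suppose that $E_i=1$, that $T_i=0$, and that no other true error lies within distance $r$ of $i$. Then $D$ is constant on $\{i-r-1,\dots,i-1\}$ and on $\{i,\dots,i+r\}$. If both constants were zero, we would have $V_i=\tilde V_i=X_i$, contradicting $E_i=1$. Hence $L_{i-1}>r$ or $L_i>r$. It follows that
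$$\Pr[E_i=1,\,T_i=0]\le2rp^2+2A2^{-cr}=O(rp^2).$$
Applying $h(z)\le z\log(e/z)$ for each value of $T_i$ gives
$$H(E_i\mid T_i)\le p\log\big(e(2r+1)\big)+o(p).$$

By independence and data processing,
$$I(E;Z\mid X)=I(E;X,Z)\ge\sum_iI(E_i;T_i).$$
We also have
$$I(X;Z)\le H(Z)-I(E;Z\mid X),\qquad H(Z)\le n(1+p\Lambda)\log q+g(\Lambda n).$$
Dividing by $n$ and letting $n\to\infty$ yields
$$C\le\log q-h(p)+p\log(2r+1)+O(p).$$
Together with the lower bound, this proves the theorem. ∎

**Corollary 1.** Suppose that each bit is independently deleted with probability $p_d$, flipped with probability $p_s$, replaced by two random bits with probability $p_{\mathrm{ins}}$, and otherwise left unchanged. As $p=p_d+p_s+p_{\mathrm{ins}}\to0$,
$$C=1-h(p_d)-h(p_s)-h(p_{\mathrm{ins}})+O\big(p\log\log(1/p)\big).$$

*Proof:* Apply Theorem 6 with $q=\Lambda=2$. The three entropies sum to $p\log(1/p)+O(p)$. ∎

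For $p_{\mathrm{ins}}=0$, this is the formula stated in [14], with an explicit error term. Our proof does not use the estimates of that paper. Sharper expansions for a single error type are given in [6], [7].

## VII. Conclusions

We studied memoryless synchronization error channels with finite alphabets, exponential length tails and positive capacity. On such channels, a long stretch of input that cannot be aligned with the output carries almost no information. Decoding at rate $R$ therefore synchronizes, asymptotically, at least a fraction $R/C$ of the block, and capacity can be reached with timing errors that have exponential tails. Both statements are optimal when each letter is deleted with a fixed probability in $(0,1)$.

The timing is recovered after decoding, so these results do not provide an efficient decoder. We have also made no attempt to optimize the exponent $c$. Its best value, and the extension to channels whose synchronization errors have memory, remain open.
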